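# Consistency and Error Exponents of Whiteness-Constrained Texture–Noise Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal of length $N$ can be split into texture and noise by minimizing the gradient energy of the texture while bounding the normalized autocorrelations of the noise by $\alpha/\sqrt N$. We ask when this nonconvex model returns the true texture, and how $\alpha$ should be chosen. We assume white Gaussian noise, periodic boundary conditions and $1\le\alpha\le\sqrt N/2$. For deterministic textures with bounded mean square and nonvanishing mean square gradient, we give a necessary and sufficient condition for consistency. It fails for every constant $\alpha$. For a fixed nonconstant periodic texture whose period divides $N$, we prove that the mean squared error equals
$$e^{-\alpha^2/4}+(\alpha\sqrt N)^{-1/6}+\alpha/\sqrt N$$
up to logarithmic factors, with probability tending to one. Calibrating the constraint to contain the true noise thus gives the rate $N^{-1/12}$. The best rate, $N^{-1/7}$, requires the much looser value $\alpha=N^{5/14}$. Removing the gradient from the cost improves the best rate to $N^{-1/3}$.

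**Keywords** Nonconvex optimization · Signal decomposition · Whiteness constraint · Hidden convexity · Parameter selection

**Mathematics Subject Classification** 65K10 · 94A12 · 62M15

## 1 Introduction

Variational methods in signal and image processing often have to separate a texture from noise. Both are oscillatory, so some other property must tell them apart. Whiteness is an attractive choice, because it can be tested without knowing the noise level or the shape of the texture.

Girometti, Huska, Lanza and Morigi [8, Sect. 7] use this idea in the last stage of their predictor–corrector decomposition. Given the sum $o=t+n\in\mathbb R^N$ of a texture $t$ and a noise $n$, they solve
$$\hat n\in\underset{x\in\mathcal W_\alpha}{\arg\min}\ |A(o-x)|_2^2,\qquad \hat t=o-\hat n. \tag{1}$$
Here $A=\mathrm D$ is the first-order difference matrix and, with indices modulo $N$,
$$\mathcal W_\alpha=\Big\{x\in\mathbb R^N:\ \Big|\sum_jx_jx_{j+l}\Big|\le w\sum_jx_j^2\ \text{ for all } l\ne0\Big\},\qquad w=\frac{\alpha}{\sqrt N}. \tag{2}$$
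The scale of $w$ comes from the limit law of a sample autocorrelation, and $\alpha$ acts as a confidence parameter.

In this work we ask whether the minimizers of (1) recover $t$, and which $\alpha$ makes them most accurate. We take $\mathrm D$ periodic and $n$ white Gaussian. We also treat $A=\mathrm I$, for which (1) is the Euclidean projection onto $\mathcal W_\alpha$. This projection is the inner subproblem of the algorithm in [8].

One might expect the best set $\mathcal W_\alpha$ to be the smallest one that contains the true noise, which corresponds to $\alpha$ of order $\sqrt{\log N}$. This choice loses a power of $N$. For a fixed nonconstant periodic texture whose period divides $N$, we obtain the following mean squared errors, up to logarithmic factors.

| $\alpha$ | $A=\mathrm D$ | $A=\mathrm I$ |
|---|---|---|
| constant | no convergence | no convergence |
| $2\sqrt{\log N}$ | $N^{-1/12}$ | $N^{-1/4}$ |
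| $N^{1/6}$ | $N^{-1/9}$ | $N^{-1/3}$ (best) |
| $N^{5/14}$ | $N^{-1/7}$ (best) | $N^{-1/7}$ |

Informally, the minimizer lowers its cost by moving part of the texture into $\hat n$. That part raises the autocorrelation at every multiple of the period. To make room for it, the minimizer distorts the true noise so as to lower its highest peaks at those lags, even when the true noise is feasible. When $A=\mathrm D$, low frequencies are almost free, so it accepts a much larger distortion there.

Our contributions are the following:

- a convex reformulation of (1), which gives access to its global minimizers (Proposition 3.1);
- an exact consistency criterion for deterministic textures with bounded mean square and with the mean square of $At$ bounded away from zero (Theorem 3.1);
- upper and lower error bounds for the periodic textures above, matching up to logarithms for all $1\le\alpha\le\sqrt N/2$ (Theorem 3.2);
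- estimates of the cost of lowering the autocorrelations of Gaussian noise to $\tau/\sqrt N$, which remain valid for large constant $\tau$ (Sect. 4).

## 2 Related Works on Whiteness Constraints

Constraints built from statistical properties of the noise were studied by Combettes and Trussell [5]. In variational imaging, whiteness has been imposed through a penalty [14], through frequency-domain constraints [13], and through a hard constraint on the residual [12]. The last work proves existence of solutions and gives guidelines for the constraint limits. Whiteness is also used to select regularization parameters [1, 9, 15], which is a different estimation procedure. We know of no earlier consistency theorem or error bound for (1).

Hidden convexity of quadratic programs with Toeplitz structure is known; see Konar and Sidiropoulos [11] and Huang, Eldar and Sidiropoulos [10]. Proposition 3.1 is a simple circulant instance, which we use as a tool. The proof of Corollary 3.1 uses the classical orthogonality of sequences with mutually singular spectra [6].

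The iteration in Lemma A.2 follows the truncation idea of de Leeuw, Kahane and Katznelson [7] and of Lyubarskii and Vershynin [16]. Here it is controlled by a Poincaré inequality. Simultaneous bounds on a random vector and its Fourier transform also arise for the Lovász number of random circulant graphs [2, 4]. We do not use those results.

## 3 Model Reformulation and Main Results

In this section, we rewrite (1) in terms of power spectra and state the two theorems. They are proved in Sects. 5 and 6.

Vectors are indexed by $\mathbb Z_N$, and products and roots act entrywise. We write
$$\langle v\rangle=\frac1N\sum_kv_k,\qquad \|v\|=\langle|v|^2\rangle^{1/2},$$
and $|v|_r$ for the usual $\ell^r$ norm. Let $F$ be the unitary discrete Fourier transform, with frequencies $\omega_k=2\pi k/N\in(-\pi,\pi]$. On real even vectors, $F$ is an orthogonal involution. For such vectors set
$$R_l(v)=\langle v\cos(l\omega)\rangle=N^{-1/2}(Fv)_l,\qquad\text{so that}\quad \langle vv'\rangle=\sum_lR_l(v)R_l(v').$$

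The *spectrum* $p=|Fx|^2$ of $x\in\mathbb R^N$ satisfies $R_l(p)=N^{-1}\sum_jx_jx_{j+l}$. Hence $x\in\mathcal W_\alpha$ exactly when $p$ lies in the convex cone
$$\mathcal C_w=\{p\ge0\text{ even}:\ |R_l(p)|\le wR_0(p)\text{ for all }l\ne0\}. \tag{3}$$
Put $d=2-2\cos\omega$ if $A=\mathrm D$, and $d=1$ if $A=\mathrm I$. Throughout, $1\le\alpha\le\sqrt N/2$.

**Proposition 3.1** *Problem (1) has a solution. Suppose that $Fo$ has no zero entry. Then the solutions are the vectors whose spectrum $\hat p$ solves the convex problem*
$$\min_{p\in\mathcal C_w}J(p),\qquad J(p)=\big\langle d\,(\sqrt p-|Fo|)^2\big\rangle, \tag{4}$$
*and whose nonzero Fourier coefficients have the phases of $Fo$ wherever $d>0$. With $\rho=R_0(\hat p)=\|\hat n\|^2$,*
$$\langle d\hat p\rangle=\langle d|Fo|\sqrt{\hat p}\rangle,\qquad \rho\le\|Ao\|^2,\qquad \|\hat p\|\le\rho\sqrt{1+\alpha^2}. \tag{5}$$
*If in addition $A=\mathrm D$ and $N$ is odd, every local minimizer of (1) is global.*

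*Proof* The constraint does not involve the phases, and aligning them reduces $\|A(o-x)\|^2$ to $J(p)$. The function $J$ is convex. It is coercive on $\mathcal C_w$, where $\langle dp\rangle\ge\langle p\rangle$ because $w\le1/2$.

Optimality under scaling gives the identity in (5), and the Cauchy–Schwarz inequality then bounds $\rho$. The last bound follows from $\|\hat p\|^2=\sum_lR_l(\hat p)^2$.

For odd $N$, the phase at every nonzero frequency can be rotated continuously. A local minimizer therefore has aligned phases. Its spectrum is then a local, hence global, minimizer of (4). □

From now on $t$ is deterministic and $n\sim\mathcal N(0,\sigma^2\mathrm I)$ with $\sigma>0$ fixed. By homogeneity we take $\sigma=1$. The error of a global minimizer is
$$\mathrm{MSE}=\|\hat t-t\|^2=\|\hat n-n\|^2.$$
The results hold for every choice of global minimizer, and $\alpha$ may depend on $N$.

**Theorem 3.1** *Let $A\in\{\mathrm D,\mathrm I\}$. Let $t=t^{(N)}$ satisfy $\sup_N\|t\|<\infty$ and $\inf_N\|At\|>0$, and define*
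$$\Theta=\max\{\langle At\cdot Ax\rangle:\ x\in\mathcal W_\alpha,\ \|x\|\le1\}.$$
*Then $\mathrm{MSE}\to0$ in probability if and only if $\alpha\to\infty$ and $\Theta\to0$.*

**Corollary 3.1** *In the setting of Theorem 3.1, suppose that the measures $N^{-1}\sum_k|Ft|_k^2\,\delta_{\omega_k}$ converge weakly to a measure that is singular with respect to Lebesgue measure on the circle. Then $\mathrm{MSE}\to0$ in probability if and only if $\alpha\to\infty$ and $\alpha/\sqrt N\to0$.*

**Theorem 3.2** *Let $t$ be a fixed nonconstant periodic sequence, and let $N\to\infty$ through multiples of its period. Define*
$$B=\begin{cases}e^{-\alpha^2/4}+(\alpha\sqrt N)^{-1/6}+\alpha/\sqrt N,&A=\mathrm D,\\[2pt] e^{-\alpha^2/2}+(\alpha\sqrt N)^{-1/2}+\alpha/\sqrt N,&A=\mathrm I,\end{cases} \tag{6}$$
*and $\ell=\log(e+1/B)$. There is a constant $C$, depending only on $t$, such that for every sequence $1\le\alpha\le\sqrt N/2$, with probability tending to one,*
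$$C^{-1}\ell^{-C}B\ \le\ \mathrm{MSE}\ \le\ C\ell^{C}B. \tag{7}$$

Below, "w.h.p." means with probability tending to one, uniformly over the stated ranges of the deterministic parameters. The length $N$ is always large. The constants $c,C>0$ may depend on the texture, but not on $N$, $\alpha$ or the level $\tau$ of Sect. 4. By (5), $\rho\le C$ w.h.p.

We will also need a bound on low frequencies. The Fejér kernel
$$\Phi_L=\sum_{|j|<L}(1-|j|/L)e^{ij\omega}$$
is nonnegative. For $N^{-1/2}\le\beta\le1$ and $L=\lceil1/\beta\rceil$, it is at least $cL$ on $|\omega|\le\beta$. Hence every even $v\ge0$ satisfies
$$\langle v1_{|\omega|\le\beta}\rangle\le C\Big(\beta R_0(v)+\max_{l\ne0}|R_l(v)|\Big). \tag{8}$$

## 4 Cost of Lowering the Noise Autocorrelation

In this section, we estimate how far the noise must be moved to make its autocorrelations smaller. The proofs of the two propositions are in the Appendix.

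Fix an integer $q$ dividing $N$, even if $N$ is even, and let $K=\{k:qk\equiv0\bmod N\}$. Define
$$E_k=|Fn|_k^2\quad(k\notin K),\qquad E_k=1\quad(k\in K).$$
For $0<k<N/2$ with $k\notin K$, the $E_k$ are independent standard exponential variables. For deterministic $\beta\in[N^{-1/2},1]$, Chebyshev's inequality gives, w.h.p.,
$$\begin{gathered}\|E\|\le2,\qquad|\langle dE\rangle-\langle d\rangle|\le N^{-1/4},\qquad\langle1_K|Fn|^2\rangle\le N^{-1/2},\\ \langle E1_{|\omega|\le\beta}\rangle\le C\beta,\qquad\langle E\omega^{-2}1_{|\omega|>\beta}\rangle\le C/\beta.\end{gathered} \tag{9}$$

Let $z=F(\zeta(E-1))$, where $\zeta\in[0,1]^N$ is deterministic and even. If $\lambda$ is supported on $0<l<N/2$ and $|\lambda|_1\le\log N$, then
$$\mathbb E\exp\Big(\sum_l\lambda_lz_l\Big)\le2e^{|\lambda|_2^2/2}. \tag{10}$$
Indeed, the exponent equals $\sum_{0<k<N/2}c_k(E_k-1)$ with $\sum c_k^2\le|\lambda|_2^2$ and $|c_k|\le2|\lambda|_1/\sqrt N$, and
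$$\log\mathbb Ee^{c_k(E_k-1)}\le c_k^2/2+C|c_k|^3.$$
Also $\mathbb Ez_l^4\le C$ for every $l$, including $0$ and $N/2$. Taking $\zeta=1$, a union bound shows that $n\in\mathcal W_\alpha$ w.h.p. when $\alpha\ge2\sqrt{\log N}$.

Set $\gamma=3$ if $A=\mathrm D$ and $\gamma=2$ if $A=\mathrm I$. For a level $\tau$, write
$$b=e^{-\tau^2/4},\qquad\varepsilon_\tau=\tau^{31}b^\gamma.$$
We call $\tau$ *admissible* if $\tau\ge\tau_0$ and $b\ge N^{-1/5}$, where $\tau_0=\tau_0(q)$ is a large constant. The powers of $\tau$ are not optimized.

**Proposition 4.1** *For admissible $\tau$, w.h.p. there is an even $\tilde p\ge0$ with $\tilde p\le2$ on $K$ and*
$$\max_l|R_l(\tilde p-1)|\le\frac{\tau+4/\tau}{\sqrt N},\qquad\big\langle d(\sqrt{\tilde p}-\sqrt E)^2\big\rangle\le\varepsilon_\tau.$$

**Proposition 4.2** *For admissible $\tau$, the following holds w.h.p. Let $p$ be any even vector with $p=1$ on $K$, $\|p\|\le e^{\tau^3}$, and $R_l(p)\le\tau/\sqrt N$ for every nonzero multiple $l$ of $q$ in $\mathbb Z_N$. Then*
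$$\langle|p-E|\rangle\ge\tau^{-13}b.$$

**Corollary 4.1** *If $\|t\|$ and $\alpha$ are bounded, then $\mathrm{MSE}\ge c$ w.h.p., where $c>0$ depends only on the two bounds.*

*Proof* Take $q\in\{1,2\}$, and let $p=\hat p$ off $K$ and $p=1$ on $K$. At nonzero multiples of $q$ we have $R_l(p)\le w\rho+q/N$. By (5), Proposition 4.2 applies with a constant $\tau$. Therefore
$$c\le\langle|p-E|\rangle\le\|\hat n-n\|\,(\|\hat n\|+\|n\|).\qquad\square$$

## 5 Consistency Analysis

*Proof of Theorem 3.1* The spectrum $1+w|Ft|^2/\|t\|^2$ belongs to $\mathcal C_w$. Giving it the phases of $Ft$ shows that
$$\Theta\ge\frac{\sqrt w\,\|At\|^2}{2\|t\|}. \tag{11}$$

*Sufficiency.* Suppose that $\alpha\to\infty$ and $\Theta\to0$. Then $w\to0$ by (11). For fixed $\tau$ and $q\in\{1,2\}$, the spectrum $\tilde p$ of Proposition 4.1 is eventually feasible. Give it the phases of $Fn$ and use it as a competitor in (1). Since $\varepsilon_\tau$ can be made arbitrarily small,
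$$\|A\hat t\|\le\|At\|+o_P(1).$$
Expanding $\hat t=t+n-\hat n$ and using $\langle At\cdot An\rangle=o_P(1)$, we get
$$\|A(\hat n-n)\|^2\le2\Theta\|\hat n\|+o_P(1)=o_P(1).$$
This settles $A=\mathrm I$. For $A=\mathrm D$, split the frequencies at a fixed $\beta>0$. By (8) and (9), $\mathrm{MSE}\le C(\beta+w)+o_P(1)$. Now let $\beta\to0$.

*Necessity.* Suppose that $\mathrm{MSE}\to0$ in probability. Corollary 4.1, applied along subsequences, gives $\alpha\to\infty$.

Fix $\delta>0$ and let $S=\{k:|Ft|_k>\delta\}$. For $k\in S$ with $0<k<N/2$, consider the event that $(Fn)_k$ lies within $\delta/10$ of $-\frac\delta2(Ft)_k/|Ft|_k$. These events are independent and have probability $c(\delta)>0$. On such an event, $(Fn)_k$ makes an obtuse angle with $(Fo)_k$. Since $(F\hat n)_k$ is a nonnegative multiple of $(Fo)_k$, the error at frequency $k$ is at least $0.4\delta$. Consistency therefore forces $|S|/N\to0$. It follows that $\langle1_S|Fn|^2\rangle$ and $\langle1_S\hat p\rangle$ are $o_P(1)$.

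Let $p^0$ be the spectrum of a maximizer in the definition of $\Theta$. For $\epsilon>0$, the inequality $J(\hat p+\epsilon p^0)\ge J(\hat p)$ gives
$$2\big\langle d|Fo|\big(\sqrt{\hat p+\epsilon p^0}-\sqrt{\hat p}\big)\big\rangle\le4\epsilon.$$
Keeping only the frequencies in $S$ yields $\langle1_Sd|Ft|\sqrt{p^0}\rangle\le2\sqrt\epsilon+o(1)$. The other frequencies contribute at most $4\delta$ to $\Theta$. Thus $\limsup\Theta\le2\sqrt\epsilon+4\delta$ for all $\epsilon,\delta>0$. □

*Proof of Corollary 3.1* By (11), it suffices to show that $w\to0$ implies $\Theta\to0$. Let $\nu$ be the limit measure. Choose a continuous function $\chi$ with values in $[0,1]$ such that $\int\chi\,d\omega<\epsilon$ and $\int(1-\chi)\,d\nu<\epsilon$.

Approximating $\chi$ by trigonometric polynomials gives $\langle\chi p\rangle\le\epsilon+o(1)$, uniformly over $p\in\mathcal C_w$ with $\langle p\rangle\le1$. Split $\langle d|Ft|\sqrt p\rangle$ using $\chi$ and $1-\chi$, and apply the Cauchy–Schwarz inequality to each part. This gives $\Theta\le C\sqrt\epsilon+o(1)$. □

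## 6 Error Analysis for Periodic Textures

In this section, we prove Theorem 3.2 by comparing the minimizer with a competitor built from Proposition 4.1. All estimates hold w.h.p.

Let $q$ be a period of $t$, doubled if it is odd and $N$ is even. Then $Ft$ is supported on $K$, so $|Fo|^2=E$ off $K$. Put
$$\eta=(wN)^{-1/2}=(\alpha\sqrt N)^{-1/2}.$$

### 6.1 A Comparison Estimate

We separate the texture frequencies from the others. Let $u_k=\hat p_k/N$ for $k\in K$, and let $y=\hat p$ off $K$ and $y=1$ on $K$. Write
$$U_l=\sum_{k\in K}u_k\cos(l\omega_k),\qquad U=U_0,\qquad s=w\rho-U.$$
The quantity $s$ is the room that the periodic part of $\hat n$ leaves for the remaining autocorrelation.

We have $R_l(\hat p)=U_l+R_l(y)-(q/N)1_{q\mid l}$. The average of $R_l(\hat p)$ over all multiples of $q$ equals $U$, so $s\ge-C/N$. Consequently, for $l\neq0$,
$$U\le Cw,\qquad|R_l(y)|\le Cw,\qquad R_l(y)\le s+q/N\ \text{ if }q\mid l. \tag{12}$$

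Let $c_k=|Fo|_k/\sqrt N\le C$ for $k\in K$. Then $J(\hat p)=J_K(u)+J'(y)$, where
$$J_K(u)=\sum_{k\in K}d_k(\sqrt{u_k}-c_k)^2,\qquad J'(y)=\langle d(\sqrt y-\sqrt E)^2\rangle.$$
The identity in (5) gives $\langle dy\rangle-\langle d\sqrt{yE}\rangle\le C\sqrt w$. By the Cauchy–Schwarz inequality and (9), $\langle dy\rangle\le\langle d\rangle+C\sqrt w$. Since $\langle dy\rangle=\langle d\rangle R_0(y)+O(w)$, we obtain
$$a_0:=(R_0(y)-1)_+\le C\sqrt w,\qquad\rho\le1+C\sqrt w. \tag{13}$$

**Lemma 6.1** *There is $w_0>0$ with the following property. Let $w\le w_0$, and let $\tau$ be admissible with $\tau+6/\tau\le\alpha$. Then w.h.p. there is an even vector $P$ with $|P-1-a_0|\le Cw$ such that $\Delta=\sqrt y-\sqrt{PE}$ satisfies*
$$\langle d\Delta^2\rangle\le C(\varepsilon_\tau+w^3+\tau\eta). \tag{14}$$
*Moreover,*
$$\sqrt N s\le\tau+5/\tau+C\tau\sqrt w+C(\varepsilon_\tau+w^3)/\eta. \tag{15}$$

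*Proof* **Construction of a competitor.** Let $\varsigma=C_1(s_++\tau/\sqrt N)$, with $C_1$ large. Put $a_l=(R_l(y)-\varsigma)_+$ for $0<|l|<q$, and $a_l=0$ at the other nonzero lags. Define
$$P=1+\sum_{|l|<q}a_le^{il\omega}.$$
By (12) and (13), $|P-1-a_0|\le Cw$, $\sum_la_l\le C\sqrt w$ and $1/2\le P\le2$, whatever the value of $C_1$.

Take $\tilde p$ from Proposition 4.1. Let $p'=P\tilde p$ off $K$ and $p'=Nu'$ on $K$, where the even vector $u'\ge0$ is chosen below. Define $U'_l$ and $U'$ from $u'$ as before. Multiplication by $P$ convolves the coefficients $R_l$. Hence, for all $l$ and a suitable constant $C_2$,
$$|R_l(p')-U'_l-R_l(P)|\le\frac{s'}{1+w},\qquad s':=(1+C_2\sqrt w)\frac{\tau+5/\tau}{\sqrt N}.$$

For small $w_0$ we have $s'\le2\tau/\sqrt N$. We also have $s'\le w$. This is clear if $\alpha\ge2\tau$. Otherwise $\tau^2\sqrt w\to0$, and it follows from $\tau+6/\tau\le\alpha$.

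With $\Omega=w(1+a_0)$, the spectrum $p'$ is feasible provided that
$$|U'_l+a_l|+s'\le wU'+\Omega\qquad(l\ne0). \tag{16}$$
Note that $U+s=w\rho\le wU+\Omega$. We choose $u'$ according to the sign of $s-s'$.

If $s\ge s'$, fix a nonzero frequency at which the texture has a nonzero Fourier coefficient. There $c_k\geq c$ and $d_k\ge c$. Obtain $u'$ by adding the total mass $s-s'$ at this frequency and its negative. Since $U'\le Cw$, differentiating $J_K$ gives
$$J_K(u)-J_K(u')\ge c(s-s')/\sqrt w. \tag{17}$$

If $s<s'$, scale $u$ to the mass $U'=\min\{U,(\Omega-s')/(1-w)\}$. Since $s\ge-s'$, we have $U-U'\le Cs'$ and
$$J_K(u')-J_K(u)\le C(\sqrt U-\sqrt{U'})\le C\big(\sqrt{\Omega+s'}-\sqrt{\Omega-s'}\big)\le C\tau\eta. \tag{18}$$

In both cases $U'+s'\le wU'+\Omega$ and $|u'-u|_1=|U'-U|\le s_++Cs'$. This proves (16) when $a_l=0$ or $U'_l+a_l\le0$. At the remaining lags,
$$U'_l+a_l\le R_l(\hat p)-\varsigma+|U'-U|\le wU'+\Omega-\varsigma+2|U'-U|.$$
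So (16) holds if $C_1$ is large.

**Comparison of the costs.** Put $g=d(1-P^{-1/2})$. For every $v\ge0$,
$$(\sqrt v-\sqrt E)^2=(1-P^{-1/2})v+(1-P^{1/2})E+P^{-1/2}(\sqrt v-\sqrt{PE})^2.$$
Applying this to $v=y$ and $v=P\tilde p$ gives
$$J'(y)-J'(P\tilde p)\ge\langle g(y-P\tilde p)\rangle+2^{-1/2}\langle d\Delta^2\rangle-2\varepsilon_\tau. \tag{19}$$

The norm $\sum_l|R_l(\cdot)|$ is submultiplicative. Expanding $P^{-1/2}$ about the constant $1+a_0$, we can therefore write $1-P^{-1/2}=Q+Q'$ with
$$0\le R_l(Q)\le a_l,\qquad\sum_l|R_l(Q')|\le Cw^2.$$
In particular, $|\langle gP(\tilde p-1)\rangle|\le C\sqrt w\,s'$.

Let $r_l=R_l(y-P)$. The definition of $a_l$ and (12) give $r_l\le\varsigma$ for $|l|\le q$, and $r_l\ge0$ whenever $a_l>0$. Thus, for $A=\mathrm D$,
$$\langle dQ(y-P)\rangle=\sum_lR_l(Q)(2r_l-r_{l-1}-r_{l+1})\ge-C\sqrt w\,\varsigma.$$
For $A=\mathrm I$, this term equals $\sum_lR_l(Q)r_l\ge0$.

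For $l\ne0$ we have $|r_l|\le Cw$. At lag zero, $s'\le w$ and the Cauchy–Schwarz inequality give
$$|r_0|\le|\langle d(y-P\tilde p)\rangle|+Cw\le C\big(\langle d\Delta^2\rangle^{1/2}+\varepsilon_\tau^{1/2}+w\big).$$
It follows that
$$|\langle dQ'(y-P)\rangle|\le Cw^2\max_l|r_l|\le\tfrac15\langle d\Delta^2\rangle+C(\varepsilon_\tau+w^3).$$

Insert these bounds into (19), and use $J(\hat p)\le J(p')\le J_K(u')+J'(P\tilde p)$. We obtain
$$\tfrac12\langle d\Delta^2\rangle+J_K(u)-J_K(u')\le C\big(\varepsilon_\tau+w^3+\sqrt w\,(s-s')_++w\tau\eta\big).$$
If $s<s'$, then (15) is immediate and (18) gives (14). If $s\ge s'$, then (17) and a small $w_0$ give
$$\langle d\Delta^2\rangle+(s-s')/\sqrt w\le C(\varepsilon_\tau+w^3+w\tau\eta).$$
Both claims follow, because $\eta\sqrt w=N^{-1/2}$. □

### 6.2 Proof of Theorem 3.2

**The term $w$.** We first show that
$$\alpha\ge\log N\quad\Longrightarrow\quad\mathrm{MSE}\ge cw. \tag{20}$$
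Let $x=n+\epsilon t$. Recall that $n\in\mathcal W_{2\sqrt{\log N}}$. By (9), the autocorrelations $R_l(|Fx|^2)$ with $l\ne0$ have modulus at most
$$C\big(\sqrt{(\log N)/N}+\epsilon\sqrt w+\epsilon^2\big).$$
Thus $x$ is feasible for $\epsilon=c\sqrt w$ with $c$ small. Then $\|A\hat t\|\le(1-\epsilon)\|At\|$, so $2\|\hat t-t\|\ge\epsilon\|At\|$. This proves (20).

Fix a sufficiently small constant $B_0$. If $B\ge B_0$, then either $\alpha\le C$ or $w\ge B_0/3$. In this case (7) follows from (5), Corollary 4.1 and (20). Assume from now on that $B<B_0$.

Put $b_*=B$ if $A=\mathrm D$ and $b_*=\sqrt B$ if $A=\mathrm I$. Define $\tau_*>0$ by $e^{-\tau_*^2/4}=b_*$. Then $\tau_*^2$ is comparable to $\ell$, and
$$\tau_*\le\alpha,\qquad\eta\le b_*^\gamma,\qquad w^3\le b_*^\gamma,\qquad B\ge N^{-1/3},\qquad b_*\ge N^{-1/6}.$$
The last two bounds follow from $\eta^2w=1/N$. All levels used below are therefore admissible.

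**Upper bound.** Apply Lemma 6.1 with $\tau=\tau_*-7/\tau_*$, and keep the resulting $P$ and $\Delta$ for the rest of the proof. Off $K$, the vectors $F\hat n$ and $Fn$ have the same phases. Together with (9) and (12)–(14), this gives
$$\langle d\Delta^2\rangle\le\tau_*^{32}b_*^\gamma,\qquad\big|\sqrt{\mathrm{MSE}}-\|\Delta\|\big|\le C\sqrt w. \tag{21}$$
This proves the upper bound for $A=\mathrm I$. For $A=\mathrm D$, split the frequencies at $\beta=B$. By (8), (9) and (12),
$$\|\Delta\|^2\le C(B+w)+CB^{-2}\langle d\Delta^2\rangle\le C\tau_*^{32}B.$$

**Lower bound.** If $w\ge\tau_*^{-200}B$, then $\alpha\ge\log N$ and (20) suffices. Suppose therefore that $w<\tau_*^{-200}B$. We show that the room $s$ is small enough for Proposition 4.2 to apply. Put
$$\tau'=\tau_*+33\frac{\log\tau_*}{\tau_*},\qquad\bar\tau=\tau_*+34\frac{\log\tau_*}{\tau_*}.$$
Then $\varepsilon_{\tau'}+w^3\le b_*^\gamma/\tau_*$ and $\sqrt w\le\tau_*^{-2}$.

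If $\alpha<\tau'+6/\tau'$, then (13) gives $\sqrt Ns\le\alpha\rho\le\tau'+C/\tau_*$. Otherwise the first and third terms of $B$ are each below $B/3$, so $\eta\ge cb_*^\gamma$. Then (15), at level $\tau'$, gives the same bound on $s$. In both cases
$$\sqrt N(s_++q/N)\le\bar\tau,\qquad\alpha\le Cb_*^{-6}.$$
For the last inequality, in the second case, we used $\alpha\le\eta^{-2}$.

Let $p=y/(1+a_0)$ off $K$ and $p=1$ on $K$. By (12), $R_l(p)\le s_++q/N$ at nonzero multiples of $q$. By (5), $\|p\|\le e^{\bar\tau^3}$. Proposition 4.2, at level $\bar\tau$, now gives
$$c\tau_*^{-30}b_*\le\langle|p-E|\rangle\le\langle|y-PE|\rangle+Cw.$$
We absorb the last term and use $y-PE=\Delta^2+2\Delta\sqrt{PE}$ to get
$$\tau_*^{-32}b_*\le\|\Delta\|^2+3\langle|\Delta|\sqrt E\rangle. \tag{22}$$

For $A=\mathrm I$, this implies $\|\Delta\|^2\ge c\tau_*^{-64}B$. For $A=\mathrm D$, split the frequencies at $\beta=\tau_*^{100}B$. By (9) and (21),
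$$\langle|\Delta|\sqrt E\rangle\le C\sqrt\beta\,\|\Delta\|+C\big(\langle d\Delta^2\rangle/\beta\big)^{1/2}\le C\tau_*^{50}\sqrt B\,\|\Delta\|+C\tau_*^{-34}B.$$
Then (22) implies $\|\Delta\|^2\ge c\tau_*^{-164}B$. In both cases $\|\Delta\|$ dominates the term $C\sqrt w$ in (21), and the lower bound follows. □

**Remark 6.1** The middle term of (6) comes from the quadratic cost and is not forced by the constraint. Let $\alpha=2\sqrt{\log N}$, and replace the cost by $\sum_k\phi(|F(o-x)|_k)$. Here $\phi$ is the minimax concave penalty used in [8], with $\phi(r)=r-r^2/2$ for $r\le1$ and $\phi(r)=1/2$ otherwise. For the textures of Theorem 3.2, every global minimizer then has $\mathrm{MSE}\le C\sqrt{(\log N)/N}$ w.h.p.

To see this, note that the true noise is feasible and has cost at most $q/2$. Thus $K'=K\cup\{k:|F\hat t|_k>1\}$ has at most $2q$ elements. The other coefficients of $\hat t$ have $\ell^1$ norm at most $q$, so they contribute $O(1/N)$ to the error. Every $p\in\mathcal C_w$ satisfies $p_k\le(1+Nw)R_0(p)$. Applied on $K'$, this first gives $\rho\le C$, and then bounds the remaining error by $Cw$. This variant is no longer covered by the convex reformulation (4).

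## 7 Conclusions

For Gaussian noise and periodic boundary conditions, we characterized when the whiteness-constrained model recovers a texture of bounded, nondegenerate energy. For fixed periodic textures whose period divides $N$, we determined the error up to logarithmic factors. The tolerance that suits a test of whiteness is too small for estimation. The best exponents are reached at $w=N^{-1/7}$ for the gradient cost and at $w=N^{-1/3}$ for the plain projection.

These lower bounds concern model (1), since averaging over a known period has error of order $1/N$. The results are asymptotic, and they assume that the earlier decomposition stages deliver $t+n$ exactly. We have not determined the exact logarithmic factors or treated non-Gaussian noise.

## Appendix

Lipschitz constants and gradients refer to Euclidean norms and to the independent exponential variables $E_k$. Let $S_\theta x=\operatorname{sign}(x)(|x|-\theta)_+$, and put
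$$m=\tau^4,\qquad\tau_1=\tau+1/\tau,\qquad\tau_2=\tau+2/\tau.$$

**Lemma A.1** *Let $G$ be Lipschitz, with $|\nabla G|_2\le Y$ almost everywhere, where $Y$ is $\kappa$-Lipschitz. Then, for $r\ge2$,*
$$\|G-\mathbb EG\|_{L^r}\le Cr\,(\|Y\|_{L^2}+r\kappa).$$

*Proof* A product of standard exponential laws satisfies $\operatorname{Var}h\le4\mathbb E|\nabla h|_2^2$ [3]. Let $M$ be a median of $G$ and take $h=(G-M)_+^{r/2}$. This function vanishes with probability at least $1/2$, so $\mathbb Eh^2\le2\operatorname{Var}h$. Hölder's inequality gives $\|(G-M)_+\|_{L^r}\le\sqrt2\,r\|Y\|_{L^r}$. Treating $-G$ in the same way yields $\|G-\mathbb EG\|_{L^r}\le Cr\|Y\|_{L^r}$. Apply this inequality once more to $Y$. □

We apply the lemma to piecewise affine functions of Lipschitz vectors. A continuous bound on the gradients of the affine pieces bounds the local Lipschitz constant everywhere, so such bounds pass to compositions. For example, if $f$ is even and $\Lambda$-Lipschitz and $\theta'<\theta$, counting the active coordinates gives
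$$|\nabla(FS_\theta f)_k|_2\le\frac{\Lambda\|S_{\theta'}f\|}{\theta-\theta'}. \tag{23}$$
The function $\|S_{\theta'}f\|$ is $\Lambda/\sqrt N$-Lipschitz.

For $z$ as in (10) and $0<l<N/2$, both $\mathbb E|S_\tau z_l|$ and $\mathbb E|S_\tau z_l|^2$ are at most $Cb^2$. At the lags $0$ and $N/2$, the fourth moment bound shows that they are at most $C/\tau^2$. Hence $\mathbb E\|S_\tau z\|^2\le Cb^2$, and Lemma A.1 gives
$$|\nabla G|_2\le C\tau\|S_\tau z\|\quad\Longrightarrow\quad\|G-\mathbb EG\|_{L^m}\le C\tau^9b. \tag{24}$$

**Lemma A.2** *Let $\tau\ge\tau_0$ and $\Lambda=e^{\tau^2}$. Let $h$ be an even $\Lambda$-Lipschitz random vector, and let $\delta$ be a deterministic even vector with $1/\Lambda\le\delta\le1$. Suppose that $\|h_k\|_{L^m}\le\delta_k/3$ for all $k$. Then w.h.p. there is an even $h'$ with $|h'|\le2\delta$ and $|F(h-h')|_\infty\le1/\Lambda$.*

*Proof* If $m\ge\log N$, then $|h|\le\delta$ with probability at least $1-N3^{-m}\to1$. Assume that $m<\log N$, so that $\Lambda=N^{o(1)}$. Define
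$$f^0_k=S_{\delta_k}h_k,\qquad\theta_j=2^{-j-2}/\Lambda,\qquad f^{j+1}=F\big(S_{\theta_j}f^j-\mathbb ES_{\theta_j}f^j\big).$$
Every $f^j$ is even and $\Lambda$-Lipschitz.

Put $\kappa_j=\max_k\|f^j_k\|_{L^4}/\theta_j$. Since $|f_k^0|^4\le|h_k|^m/\delta_k^{m-4}$, we have $\kappa_0\le4\Lambda3^{-m/4}$. Apply Lemma A.1 and (23) with $r=4$ and $\theta'=\theta_j/2$. Using $|S_{\theta/2}x|\le2x^2/\theta$, we get
$$\kappa_{j+1}\le M4^j(\kappa_j^2+N^{-1/2}),\qquad M=C\Lambda^4.$$

Let $g_j=M4^{j+1}\kappa_j$ and $j_0=\lceil\log_2\log N\rceil$. For large $\tau_0$ we have $g_0\le1/8$. For $j<j_0$ we have $g_{j+1}\le g_j^2+N^{-1/3}$. By induction,
$$2g_j\le\max\{4^{-2^j},4N^{-1/3}\}\qquad(j\le j_0).$$
Thus $\kappa_j\le1$ for $j\le j_0$, and $\kappa_{j_0}\le2N^{-1/3}$. Markov's inequality gives $|f^{j_0}|_\infty\le\theta_{j_0}$ with probability at least $1-16N^{-1/3}$.

Finally,
$$f^j-Ff^{j+1}=f^j-S_{\theta_j}f^j+\mathbb ES_{\theta_j}f^j$$
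has entries of modulus at most $2\theta_j$. Collecting even and odd $j$ gives $f^0=f'+Ff''$ with $|f'|_\infty,|f''|_\infty\le1/\Lambda$. Take $h'=h-f^0+f'=h-Ff''$. □

### Proof of Proposition 4.1

Let $L=\lfloor\tau^{-10}/b\rfloor$, and set
$$\delta=\begin{cases}C_0\tau^9b,&A=\mathrm I,\\ C_0\tau^9(b\Phi_L+b^{3/2}),&A=\mathrm D.\end{cases}$$
We choose $C_0$ large, and then $\tau_0$ so large that $\delta\le1/4$. Put $z=F((1-2\delta)(E-1))$. The estimates for $z$ are uniform in the damping factor, so their constants do not depend on $C_0$.

We construct an even $e^{\tau^2}$-Lipschitz vector $v$ such that, with $h=F(v-\mathbb Ev)$,
$$|z-v|_\infty\le\tau_2,\qquad|\mathbb Ev|_\infty\le1/\tau,\qquad\|h_k\|_{L^m}\le\delta_k/3. \tag{25}$$
For $A=\mathrm I$, the vector $v=S_{\tau_1}z$ works, by (23) and (24). For $A=\mathrm D$ we use two corrections.

**Isolated peaks.** For $2L\le l\le N/2-2L$, put
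$$x_l=x_{-l}=\operatorname{sign}(z_l)\Big(|z_l|-\max\big\{\tau_1,\max_{0<|j-l|<2L}|z_j|\big\}\Big)_+,$$
and put $x_l=0$ at the other lags. The nonzero entries of $x$ are at least $2L$ apart. On each affine piece, a nonzero entry involves at most two coordinates of $z$, and each coordinate affects a bounded number of entries. So $x$ is $C$-Lipschitz and $|\nabla(Fx)_k|_2\le C\tau\|S_\tau z\|$. By (24),
$$\|(F(x-\mathbb Ex))_k\|_{L^m}\le C\tau^9b. \tag{26}$$

Let $T_j=(1-|j|/L)_+$, and define
$$z'=z-T*x,\qquad x'=S_{\tau_2}z',\qquad v=T*x+x'.$$
The translates of $T$ that occur in $T*x$ have disjoint supports. Hence $z'$ and $v$ are $C\sqrt L$-Lipschitz. The first bound in (25) holds by construction. The second follows from $|v|\le2|T*x|+|S_\tau z|$ and $\mathbb E|(T*x)_l|\le CLb^2$.

**Remaining peaks.** Divide $0\le l\le N/2$ into consecutive blocks $\Gamma$ of length $L$, the last possibly shorter, and put
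$$Y^2=\frac1N\sum_\Gamma\Big(\sum_{l\in\Gamma}|S_{\tau_1}z'_l|\Big)^2.$$
On each affine piece, $z'_l$ involves at most three coordinates of $z$, with bounded coefficients and within distance $3L$ of $l$. A block containing $\nu$ nonzero entries of $x'$ therefore contributes a vector of length at most $C\nu/\sqrt N$ to the gradient of $(Fx')_k$ with respect to $z$. These vectors have boundedly overlapping supports, and $\nu\le\tau\sum_{l\in\Gamma}|S_{\tau_1}z'_l|$. Hence
$$|\nabla(Fx')_k|_2\le C\tau Y.$$
The Lipschitz constant of $Y$ is at most $CL/\sqrt N\le Cb^{3/2}$, by admissibility.

To bound $\mathbb EY^2$, put $\psi_{lj}=(|z_l|+|z_j|-2\tau)_+$ for $0<l,j<N/2$, and $\psi_{lj}=0$ otherwise. For $2L\le l\le N/2-2L$, we claim that
$$|S_{\tau_1}z'_l|\le\sum_{0<|j-l|<2L}\psi_{lj}. \tag{27}$$
There are three cases.

- If $x_j\ne0$ for some $0<|j-l|<L$, then $|z'_l|\le|z_l|+|z_j|-\tau_1$.
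- If $x_l\ne0$, then $|z_l|>\tau_1$ and $|z'_l|=\max\{\tau_1,|z_j|\}$ for some $j$ in the sum.
- Otherwise $z'_l=z_l$. If $|z_l|>\tau_1$, some $j$ in the sum has $|z_j|\ge|z_l|$.

Each case gives (27). At the other lags, (27) holds after adding $|S_\tau z_l|$ to the right side. These extra terms affect $O(1)$ blocks and contribute at most $C(1+L^2b^2)/N\le C/N$ to the bound on $\mathbb EY^2$.

Next, $\psi_{lj}\le\exp\big(\frac\tau2(|z_l|+|z_j|-2\tau)\big)$. Suppose that two pairs together contain $r\in\{2,3,4\}$ distinct lags. Summing (10) over signs gives
$$\mathbb E\psi_{lj}\psi_{l'j'}\le Cb^{r+2}.$$
Each block has $O(L^r)$ such products. Since $Lb\le1$,
$$\mathbb EY^2\le\frac CL\sum_{r=2}^4L^rb^{r+2}+\frac CN\le Cb^3.$$
Lemma A.1 now yields $\|(F(x'-\mathbb Ex'))_k\|_{L^m}\le C\tau^9b^{3/2}$. Together with (26) and $F(T*x)=\Phi_LFx$, this proves (25).

**Positivity and cost.** For either choice of $A$, take $h'$ from Lemma A.2 and put
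$$\tilde p=(1-2\delta)E+2\delta-h'.$$
Then $(1-2\delta)E\le\tilde p\le E+4\delta$, so $\tilde p\geq0$, and $\tilde p\le2$ on $K$. The vector
$$F(\tilde p-1)=(z-v)+\mathbb Ev+F(h-h')$$
has entries of modulus at most $\tau+4/\tau$. Moreover,
$$(\sqrt{\tilde p}-\sqrt E)^2\le X:=4\delta^2E+\frac{16\delta^2}{E+4\delta},\qquad\mathbb EX_k\le C\tau^2\delta_k^2,\qquad\mathbb EX_k^2\le C\delta_k^2.$$

For $A=\mathrm D$, we have $\langle d\Phi_L^2\rangle=\sum_j(T_{j+1}-T_j)^2=2/L$. Thus $\langle d\delta^2\rangle\le C\tau^{28}b^\gamma$ in both cases. It follows that $\langle dX\rangle$ has mean at most $\varepsilon_\tau/2$ and variance at most $C\varepsilon_\tau/N$. Since $N\varepsilon_\tau\ge N^{2/5}$, Chebyshev's inequality completes the proof. □

### Proof of Proposition 4.2

Let $z=F(E-1)$. Put $\mu_l=(z_l-\tau_1)_+$ at the multiples of $q$ other than $0$ and $N/2$, and $\mu_l=0$ elsewhere. At those multiples,
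$$\mathbb E\mu_l=\bar\mu+O(\tau^3b^2/\sqrt N),\qquad\bar\mu:=\mathbb E(Z-\tau_1)_+\asymp b^2/\tau^2, \tag{28}$$
where $Z$ is standard normal.

To prove (28), write $z_l=\sum c_k(E_k-1)$ over the independent variables. Here $|c_k|\le2/\sqrt N$ and $\sum c_k^2=1+O(1/N)$. Tilt the law by $e^{\tau_1z_l}$. The normalizing constant is $e^{\tau_1^2/2}(1+O(\tau^3/\sqrt N))$, and the $E_k$ become independent exponentials with means $(1-\tau_1c_k)^{-1}$. By the Berry–Esseen theorem, the tilted distribution function of $z_l-\tau_1$ is within $C\tau^2/\sqrt N$ of that of $Z$. Integrating $x_+e^{-\tau_1x}$, which has total variation at most one, gives (28).

The variable $\langle\mu\rangle$ is $C/\sqrt N$-Lipschitz, and $b^2\ge N^{-2/5}$. Hence $\langle\mu\rangle\ge cb^2/\tau^2$ w.h.p. Every $p$ in the statement then satisfies
$$\langle F\mu\cdot(E-p)\rangle=\langle\mu\,(z-F(p-1))\rangle\ge\langle\mu\rangle/\tau\ge cb^2/\tau^3. \tag{29}$$

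The Fourier transform of the indicator of the multiples of $q$ is supported on $K$. So (28) gives $|(F\mathbb E\mu)_k|\le C\tau^3b^2$ for $k\notin K$. Counting active coordinates gives $|\nabla(F\mu)_k|_2\le C\tau\|S_\tau z\|$. By (24),
$$\|(F\mu)_k\|_{L^m}\le\delta/3\quad(k\notin K),\qquad\delta:=C\tau^9b\le1.$$

Let $f=1_{K^c}S_\delta(F\mu)$. If $m\ge\log N$, then $f=0$ w.h.p. Otherwise, note that $\mathbb E\|f\|^2\le3^{-m}$ and that $\|f\|$ is $C/\sqrt N$-Lipschitz. Hence, w.h.p.,
$$\|f\|\le3^{-m/2}+N^{-1/3}\le2e^{-m/3}.$$
Since $E-p$ vanishes on $K$, in either case (29) implies
$$cb^2/\tau^3\le\delta\langle|p-E|\rangle+2e^{-\tau^4/3}(e^{\tau^3}+2).$$
For large $\tau_0$, the last term is less than half of the left side. Therefore $\langle|p-E|\rangle\ge c\tau^{-12}b\ge\tau^{-13}b$. □
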